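\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\DeclareMathOperator{\Flag}{Flag}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cut}{cut}

\begin{document}
\title{An edge-by-edge proof that Stiefel optimization is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai, Lim, and Tang proved that unconstrained quadratic optimization over a Stiefel manifold is NP-hard and has no $\mathrm{FPTAS}$ unless $\mathrm{P}=\mathrm{NP}$. We give a simpler proof. The objective is chosen so that each of its terms can be bounded separately, which removes the auxiliary maximization over a box. All that is needed is that a product of two numbers of the same sign is at least the smaller of their squares. The same inequality replaces the Motzkin--Straus and Schur--Horn theorems in the hardness proofs for Grassmann and flag manifolds. As a by-product, linearly constrained linear optimization over the latter two is NP-hard even for subspaces of fixed dimensions.
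\end{abstract}
\maketitle

\section{Introduction}

Orthonormal frames, subspaces, and nested sequences of subspaces of $\mathbb{R}^n$ are parameterized by the Stiefel, Grassmann, and flag manifolds. For the purpose of optimization, each is identified with a set of matrices:
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\textsc{manifold} & \textsc{matrix model}\\ \hline
Stiefel & $\V(k,n)=\{X\in\mathbb{R}^{n\times k} : X^\tp X=I\}$\\
Grassmann & $\Gr(k,n)=\{X\in\mathbb{S}^n : X^2=X,\ \tr(X)=k\}$\\
Flag & $\Flag(k_1,\dots,k_p,n)=\{X\in\mathbb{S}^n : \text{each } a_j \text{ is an eigenvalue of multiplicity } k_j-k_{j-1}\}$
\end{tabular}
\end{center}
Here $\mathbb{S}^n$ is the space of real symmetric $n\times n$ matrices, $0=k_0<k_1<\dots<k_{p+1}=n$, and $a_1>\dots>a_p>a_{p+1}=0$ are fixed rational numbers. Taking $p=1$ and $a_1=1$ gives the Grassmannian.

Lai, Lim, and Ye \cite{LLY} proved that unconstrained quadratic programming (QP) over $\Gr(k,n)$ is NP-hard and asked about $\V(k,n)$. The answer is the main theorem of Lai, Lim, and Tang \cite[Theorem~3.1]{LLT}: the problem is NP-hard, and has no $\mathrm{FPTAS}$ unless $\mathrm{P}=\mathrm{NP}$. They attribute the case $k=n$ to Nemirovski \cite{Nem}. Their article also settles QP over flag manifolds, and linear programming (LP) over all three manifolds; for LP over $\V(k,n)$, NP-hardness is due to Song and Xia \cite{SX}.

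The proof of \cite[Theorem~3.1]{LLT} has two parts. The first uses the diagonal of $X$ to pass from $\V(k,n)$ to the box $[-1,1]^k$, a device also found in \cite{NRV} for $k=n$. The second perturbs a maximizer to show that a quadratic form encoding max-cut attains its maximum over the box at a vertex. The shortest version we know, in Tang, Khoo, Lai, and Lim \cite[proof of Theorem~3.4]{TKLL}, keeps both parts and obtains the second from convexity in each coordinate. Shu \cite{Shu} and Chen and Xia \cite{CX} have since proved NP-hardness for much narrower classes of objectives, by considerably longer arguments.

We keep the diagonal and the use of max-cut, and dispense with the second part. For our objective, the signs of the diagonal entries of \emph{any} $X\in\V(k,n)$ give a cut that does at least as well as $X$ on \emph{every} edge. No maximizer has to be examined, and no convexity or iterative rounding is involved. The reason is that for real $s$ and $t$,
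\begin{equation}\label{eq:key}
st\ge 0 \quad\Longrightarrow\quad st=|s|\,|t|\ge\min(s^2,t^2).
\end{equation}
This is carried out in Theorem~\ref{thm:main}, whose proof is independent of everything that follows it.

The earlier Stiefel proof was already short, and our saving there is its one nontrivial step. The saving is larger for Grassmann and flag manifolds with fixed subspace dimensions. For these, \cite[Theorem~5.3]{LLY}, \cite[Corollary~4.2]{LLT}, and \cite[Section~4]{TKLL} rely on both the Motzkin--Straus theorem \cite{MS} and the Schur--Horn theorem \cite{Horn}. Section~\ref{sec:flag} uses \eqref{eq:key} and explicit rank-one matrices instead. Section~\ref{sec:LP} treats LP, so that all the entries filled in by \cite{LLT} in its table of complexities are recovered.

\subsection{Conventions and background}

Throughout, $G_m$ is a simple graph on $\{1,\dots,m\}$ with edge set $E$. Edges are unordered pairs $ij$, so $|E|$ and sums over $E$ count each edge once. The entries of a matrix $X$ are $x_{ij}$, and $\diag(X)$ is the column vector of its diagonal entries. A \emph{sign matrix} is an $n\times k$ matrix, $k\le n$, with $\pm1$ on the diagonal and $0$ elsewhere. Every sign matrix lies in $\V(k,n)$.

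Inputs and outputs of algorithms are rational. Our notion of approximation is that of \cite[Definition~2.5]{dK}, which is also the one used in \cite{LLT}.

\begin{definition}[$\mathrm{FPTAS}$]
Let $f_{\max}$ and $f_{\min}$ be the extreme values of an objective $f$ on its feasible set. A feasible $X$ is a \emph{$(1-\varepsilon)$-approximation} if
\[
f_{\max}-f(X)\le\varepsilon(f_{\max}-f_{\min}).
\]
An $\mathrm{FPTAS}$ is an algorithm that finds one, for any instance and any $\varepsilon>0$, in time polynomial in $1/\varepsilon$ and the size of the instance, the dimensions of $X$ included.
\end{definition}

The only external results in our proofs are that the max-cut and the stability number of a simple graph are NP-hard to compute \cite{GJ}.

\section{Stiefel QP is NP-hard, edge by edge}\label{sec:stiefel}

We reduce from max-cut. For $S\subseteq\{1,\dots,k\}$, let $\cut(S)$ count the edges of $G_k$ with exactly one end in $S$, and let $\kappa(G_k)\coloneqq\max_S\cut(S)$.

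\begin{theorem}[Hardness of Stiefel QP]\label{thm:main}
For any $k\le n$ and any graph $G_k$, the quadratic form
\[
q(X)\coloneqq\sum_{ij\in E}\bigl(x_{ii}^2-x_{ii}x_{jj}+x_{jj}^2\bigr)
\]
has maximum $|E|+2\kappa(G_k)$ on $\V(k,n)$. Unconstrained QP over $\V(k,n)$ is therefore NP-hard. It has no $\mathrm{FPTAS}$ unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Let $X\in\V(k,n)$ and $S\coloneqq\{i : x_{ii}\ge0\}$. As $|x_{ii}|\le1$, every term of $q(X)$ lies in $[0,3]$. If $S$ does not cut the edge $ij$, then by \eqref{eq:key} its term is at most $\max(x_{ii}^2,x_{jj}^2)\le1$. Hence
\begin{equation}\label{eq:cut}
0\le q(X)\le|E|+2\cut(S).
\end{equation}
Sign matrices attain the upper bound and realize every $S$, so $q_{\max}=|E|+2\kappa(G_k)$.

An $\mathrm{FPTAS}$ run with $\varepsilon=1/k^2$ returns an $X$ with $q_{\max}-q(X)\le3|E|/k^2<2$. By \eqref{eq:cut}, $\cut(S)>\kappa(G_k)-1$, so $S$ is a maximum cut.
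\end{proof}

The value of $n$ plays no role, so one may prescribe $n=k$, $n=2k$, or any other polynomial $n\ge k$.

Adding squares to a binary quadratic objective is an old idea, used by Hammer and Rubin \cite{HR} to make it convex. What matters here is the amount added. The edge term $c(s^2+t^2)-st$ equals $2c-1$ at $(1,1)$ and $c$ at $(1,0)$, so the bound for uncut edges requires $c\ge1$. The graph Laplacian has $c=1/2$ and falls short. Our $q$ has $c=1$.

The constant-factor hardness noted in \cite{LLT} also follows. By H{\aa}stad \cite{Has} (see \cite{CST} for unweighted graphs), approximating $\kappa(G_k)$ within any fixed factor below $17/16$ is NP-hard. The same is then true of the maximum over $\V(k,n)$ of the quadratic form $q(X)-|E|\tr(X^\tp X)/k$, which is $2\kappa(G_k)$. Moreover, $|E|\le2\kappa(G_k)$ gives $q_{\max}-q_{\min}\le4\kappa(G_k)$, so by \eqref{eq:cut} a $(1-\varepsilon)$-approximation for $q$ has $\cut(S)\ge(1-2\varepsilon)\kappa(G_k)$. Finding one is thus NP-hard for every fixed $\varepsilon<1/34$.

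The statement of \cite[Theorem~3.1]{LLT} also includes the optimal value of the particular form used there. Hardness no longer depends on it, but we derive it so that the entire statement is covered. The argument is standard randomized rounding \cite{RT}, and we claim no novelty for it.

\begin{proposition}[The Lai--Lim--Tang formula]
Let $k\le n$ and let $A$ be the adjacency matrix of $G_k$. Then
\[
\max_{X\in\V(k,n)}\diag(X)^\tp(I_k-A)\diag(X)=k-2|E|+4\kappa(G_k).
\]
\end{proposition}

\begin{proof}
Given $X$, put each vertex $i$ in a random set $R$ independently with probability $(1+x_{ii})/2$. The edge $ij$ is cut with probability $(1-x_{ii}x_{jj})/2$, so the objective equals
\[
\sum_{i=1}^k x_{ii}^2-2|E|+4\,\mathbb{E}[\cut(R)]\le k-2|E|+4\kappa(G_k).
\]
The sign matrix of a maximum cut gives equality.
\end{proof}

\section{Grassmann and flag QP are NP-hard by the same inequality}\label{sec:flag}

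Here we reduce from the stability number $\alpha(G_m)$, the largest size of a stable set, i.e., a set of vertices containing no edge.

Fix $k_1<\dots<k_p$ and let $n\ge2m+k_p-1$. From the $n$ eigenvalues prescribed for $\Flag(k_1,\dots,k_p,n)$, delete one copy of $a_1$ and $2m-1$ zeros, and let $D$ be the diagonal matrix of those that remain. For $S\subseteq\{1,\dots,m\}$, let $u_S\in\{0,1\}^{2m}$ be the indicator vector of $S$ followed by that of its complement. Since $u_S^\tp u_S=m$,
\begin{equation}\label{eq:XS}
X_S\coloneqq\begin{bmatrix}(a_1/m)\,u_Su_S^\tp&0\\0&D\end{bmatrix}\in\Flag(k_1,\dots,k_p,n).
\end{equation}
We work with the rescaled diagonal entries
\begin{equation}\label{eq:z}
z_i\coloneqq m\,x_{ii}/a_1,\qquad i=1,\dots,m.
\end{equation}
On the flag manifold $0\preceq X\preceq a_1I$, so $0\le z_i\le m$. At $X_S$, the vector $z$ is the indicator vector of $S$.

The objective below is $\sum_i z_i(2-z_i)-2\sum_{ij\in E}z_iz_j$, a familiar variant of the Motzkin--Straus program, with a heavier penalty on edges. The extra weight lets us extract a stable set by comparing each vertex with its neighbors, as in the proof of the Caro--Wei bound in \cite{AS}.

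\begin{theorem}[Hardness of Grassmann and flag QP]\label{thm:flag}
On $\Flag(k_1,\dots,k_p,n)$, the quadratic polynomial
\[
f(X)\coloneqq\sum_{i=1}^m z_i(2-z_i)-2m\sum_{ij\in E}z_iz_j
\]
satisfies $\alpha(G_m)\le f_{\max}\le\alpha(G_m)+\frac12$. For any fixed $k_1<\dots<k_p$, unconstrained QP over $\Flag(k_1,\dots,k_p,n)$ is therefore NP-hard. It has no $\mathrm{FPTAS}$ unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
If $S$ is stable, then $f(X_S)=|S|$, which gives the lower bound.

Now take any $X$ in the manifold. On each edge mark the end with the smaller $z_i$, breaking ties arbitrarily. The set $S$ of vertices never marked is stable. By \eqref{eq:key}, $z_iz_j\ge z_i^2$ when $i$ is the marked end of $ij$, so $\sum_{ij\in E}z_iz_j\ge\sum_{i\notin S}z_i^2$. Since $2t-ct^2\le1/c$ for $c>0$,
\[
f(X)\le\sum_{i\in S}(2z_i-z_i^2)+\sum_{i\notin S}(2z_i-2mz_i^2)\le|S|+\frac{m}{2m}\le\alpha(G_m)+\frac12.
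\]

Finally, $-m^3-m^5\le f\le m$, so $f_{\max}-f_{\min}\le3m^5$. An $\mathrm{FPTAS}$ run with $\varepsilon=1/(9m^5)$ returns an $X$ with $\alpha(G_m)-\frac13\le f(X)\le\alpha(G_m)+\frac12$, and then $\alpha(G_m)=\lfloor f(X)+\frac13\rfloor$.
\end{proof}

This is the hardness statement of \cite[Corollary~4.2]{LLT} and, for $p=1$, of \cite[Theorem~5.3]{LLY}. We bypass the clique-number identities from which those results are deduced, and do not reprove them.

\section{LP is NP-hard on all three manifolds}\label{sec:LP}

We again reduce from the stability number. Linear constraints are now allowed, and we use them to force $z\in\{0,1\}^m$. On $\V(k,n)$, we take $m=k$, set $z_i\coloneqq(1+x_{ii})/2$, and impose
\begin{equation}\label{eq:LV}
x_{ij}=0\quad\text{for } i\ne j.
\end{equation}
This case is the reduction of \cite[Theorem~2.1]{LLT}, which needs no simplification. On $\Flag(k_1,\dots,k_p,n)$, we keep $n$, $D$, and $z$ as in Section~\ref{sec:flag} and impose
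\begin{equation}\label{eq:LF}
X=\begin{bmatrix}Y&0\\0&D\end{bmatrix},\qquad x_{i,m+i}=0,\qquad x_{ii}+x_{m+i,m+i}=a_1/m,\qquad i=1,\dots,m,
\end{equation}
where $Y$ stands for the leading $2m\times2m$ block of $X$. This is a form of the classical rank-one encoding of binary variables \cite{LS}.

\begin{theorem}[Hardness of LP]\label{thm:LP}
Consider $X\in\V(k,n)$ subject to \eqref{eq:LV}, or $X\in\Flag(k_1,\dots,k_p,n)$ subject to \eqref{eq:LF}. In either case, the maximum of $z_1+\dots+z_m$ under the further constraints $z_i+z_j\le1$, $ij\in E$, is $\alpha(G_m)$. Over Stiefel, Grassmann, and flag manifolds, LP feasibility is NP-hard, and LP has no $\mathrm{FPTAS}$ unless $\mathrm{P}=\mathrm{NP}$. For the last two, this holds with any fixed subspace dimensions.
\end{theorem}

\begin{proof}
We claim that under \eqref{eq:LV} or \eqref{eq:LF}, the vector $z$ ranges over exactly $\{0,1\}^m$. The points of $\V(k,n)$ satisfying \eqref{eq:LV} are the sign matrices, which settles that case. In the flag case, every $X_S$ in \eqref{eq:XS} satisfies \eqref{eq:LF}. Conversely, \eqref{eq:LF} leaves $Y$ with eigenvalues $a_1,0,\dots,0$. So $Y$ has rank one and $x_{ii}x_{m+i,m+i}=x_{i,m+i}^2=0$. The two factors sum to $a_1/m$, whence $z_i\in\{0,1\}$ by \eqref{eq:z}.

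The feasible $z$ are therefore the indicator vectors of stable sets, and the objective takes the values $0,1,\dots,\alpha(G_m)$. An $\mathrm{FPTAS}$ run with $\varepsilon=1/(m+1)$ attains the largest. Adding the constraint $z_1+\dots+z_m\ge r$ gives a system that is feasible exactly when $\alpha(G_m)\ge r$.
\end{proof}

By comparison, the reductions in \cite[Theorems~2.2 and~2.3]{LLT} take $k_p$ to be the size of the stable set sought, so they need $k_p$ to grow.

\section{Conclusion}

The table lists what each QP proof needs beyond the hardness of the underlying graph problem.
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
\textsc{manifold} & \textsc{in} \cite{LLT,LLY,TKLL} & \textsc{here}\\ \hline
Stiefel & a maximum over the box occurs at a vertex & inequality \eqref{eq:key}\\
Grassmann, fixed $k$ & Motzkin--Straus and Schur--Horn & inequality \eqref{eq:key}\\
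Flag, fixed $k_1,\dots,k_p$ & Motzkin--Straus and Schur--Horn & inequality \eqref{eq:key}
\end{tabular}
\end{center}
The earlier reductions start from a known quadratic program and must then locate its maximizers. A reduction is free to choose its objective, and after a change of one coefficient in each edge term, a cut or a stable set can be read directly from any point of the manifold.

\end{document}
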